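\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ABT}{\mathsf{ABT}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\omu}{\overline\mu}
\newcommand{\tN}{\widetilde N}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Proving Asymptotic Optimality of\\ Age-Based Threshold Caching by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a single cache that learns the popularity of short-lived contents from their requests. Leconte et al.\ showed that their Age-Based Threshold ($\ABT$) policy is asymptotically optimal for Poisson shot noise traffic with rectangular shots and finite-mean power-law popularities, when the cache grows in proportion to the catalog. Their proof rests on the convergence of empirical quantiles.

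We give a simpler proof of the whole theorem. If $K$ contents pass the $\ABT$ test and the cache has size $C$, then both $\ABT$ and the optimal policy depart from the test on at most $|K-C|$ contents. Since $K$ is a Poisson variable with mean close to $C$, the law of large numbers completes the argument. The proof allows any rule for discarding overflow and gives an explicit error bound. It also shows that the two threshold functions eventually agree at all but finitely many ages, even for parameters at which the empirical quantile has no deterministic limit.
\end{abstract}

\section{Introduction}

A cache near the edge of a network sees few requests for each content, and the content may be obsolete before many more arrive. The best such a cache can do is to estimate every popularity and keep the $C$ contents with the highest estimates. This makes the decision about one content depend on all the others. Leconte, Paschos, Gkatzikis, Draief, Vassilaras and Chouvardas \cite{leconte} proposed to test each content separately, by comparing its request count with a threshold that depends on its age. Their main theorem \cite[Theorem~1]{leconte} says that this policy, called $\ABT$, matches the optimal one as the catalog grows. We address the following question: \emph{How little does one need to know about the optimal policy to prove this?}

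\subsection{Comparing Two Caches Through One Count}

Suppose that $K$ contents pass the test. These are the $K$ contents with the highest estimates. If $K\geq C$, both policies store $C$ of them. If $K<C$, both store all of them and have only $C-K$ places left. Hence both caches lie within $|K-C|$ contents of one set, whose members are selected independently. The comparison of hit probabilities needs no other fact about the optimal policy. In particular, we never have to locate its cutoff.

\subsection{Related Work}

The proof in \cite{leconte} writes the cutoff of the optimal policy as an empirical quantile at a random level. It passes from convergence of the empirical distribution to convergence of this quantile, then to thresholds, and finally to hit probabilities. The monograph \cite{paschos} takes the same route. For renewal request processes, Carrasco, Ferragut and Paganini \cite{carrasco} also prove that the optimal cutoff converges to a quantile. They note that a fixed cutoff with a soft capacity constraint is much easier to analyze.

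The devices we use are known. The count $K$ appears at the end of the proof in \cite{leconte}, where it serves only to bound the overflow of $\ABT$. Imposing a budget only on average goes back to Whittle \cite{whittle}. Charging the cost of restoring the budget to the fluctuation of a count is a standard step in the analysis of index policies; see Brown and Smith \cite{brown}. The inequality $x\leq b+(x-b)^+$ is familiar from prophet inequalities \cite{samuelcahn}. That literature also has sharp guarantees in expectation for a fixed threshold when the overflow is discarded at random \cite{arnosti}, whereas $\ABT$ may discard arbitrarily. The moment-ratio formula for a Poisson posterior mean \cite{robbins} and its monotonicity are classical. Our proof invokes no result from these works.

\subsection{Our Contribution}

We prove \cite[Theorem~1]{leconte} in its original model, starting from the count $K$. Agreement of the cached contents is immediate. Agreement of the hit probabilities takes one more inequality. Agreement of the thresholds, on which the earlier proof builds everything else, is a consequence that nothing else depends on. We need no convergence theorem for quantiles, no density for the estimates, and no inverse of their distribution function.

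The argument also settles two points in the earlier proof. First, popularities are unbounded, so it must be shown that a negligible fraction of the contents carries a negligible fraction of the requests. Our inequality shows this, and gives a rate (Corollary~\ref{cor:rate}). Second, convergence of the quantile can fail at special cache sizes (Section~\ref{sec:sense}). The theorem remains true there, and our proof needs no separate case. We do not treat the results of \cite{leconte} on multiple caches.

\section{Requests Under the Shot Noise Model}\label{sec:model}

We use the version of the shot noise model \cite{traverso} adopted in \cite{leconte}. Fix $T>0$, $\omu>0$ and $\alpha\in(0,1)$. Contents arrive as a Poisson process of rate $\lambda$, and each lives for a time $T$. Put $n=\lambda T$. At a given instant the catalog $\Mcal$ of alive contents has a Poisson size with mean $n$. Its members carry i.i.d.\ marks $(\tau_m,Z_m,N_m)$:
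\begin{itemize}
\item the age $\tau_m$ is uniform on $[0,T]$;
\item $Z_m$ is uniform on $[0,1]$ and independent of $\tau_m$, and sets the popularity $\mu_m=\omu(1-\alpha)Z_m^{-\alpha}$, of mean $\omu$;
\item given $(\tau_m,Z_m)$, the number $N_m$ of past requests is Poisson with mean $\mu_m\tau_m$.
\end{itemize}

Almost sure limits require one probability space for all $\lambda$, which \cite{leconte} leaves implicit. We take one infinite sequence of marks and set $\Mcal=\{1,\dots,\Pi(n)\}$, where $\Pi$ is an independent Poisson process of rate one. Other couplings are discussed in Section~\ref{sec:sense}.

Let $\varphi_m$ be a fixed integrable function of the $m$-th mark. Conditioning on $\Pi(n)$ and the strong law of large numbers give, respectively,
\begin{equation}\label{eq:lln}
\EE\Big[\frac1n\sum_{m\in\Mcal}\varphi_m\Big]=\EE\varphi_1,
\qquad
\frac1n\sum_{m\in\Mcal}\varphi_m\xrightarrow{\text{a.s.}}\EE\varphi_1 .
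\end{equation}

\section{Hit Probability of a Single Cache}

\subsection{Optimal Caching With Posterior Scores}

Storing a set $S\subseteq\Mcal$ yields the hit rate $H(S)=\sum_{m\in S}\mu_m$. The average hit probability of a policy that stores $S$ is $\EE H(S)/(\omu n)$. The controller sees ages and request counts but not popularities, so it values content $m$ at its \emph{score} $\hmu_m=\EE[\mu_m\mid N_m,\tau_m]$. By Bayes' rule, $\hmu_m=g_{N_m}(\tau_m)$, where for $\tau>0$ and $k=0,1,\dots$
\[
g_k(\tau)=\frac{I_{k+1}(\tau)}{I_k(\tau)},\qquad
I_k(\tau)=\EE\big[\mu_1^k e^{-\mu_1\tau}\big].
\]

The optimal policy $\pi^*$ for cache size $C$ stores the set $S^*$ of the $C$ contents with the highest scores, or all of $\Mcal$ if $|\Mcal|<C$. Its average hit probability is $h^*(\lambda,T)$. Its \emph{cutoff} $\theta^*$ is the $C$-th highest score, or $0$ if $|\Mcal|<C$, and its threshold function is
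\[
N^*(\tau)=\min\{k\geq0: g_k(\tau)\geq\theta^*\}.
\]
The following facts are needed already to define the policies by thresholds.

\begin{lemma}[Monotone Scores]\label{lem:score}
The function $g_k(\tau)$ is continuous and strictly decreasing in $\tau$, and it increases strictly to infinity in $k$. The law of $\hmu_1$ has no atoms.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

Thus for each $u\in(0,1)$ we can fix a number $\theta(u)$ with $\PP(\hmu_1\geq\theta(u))=u$. If there are several, any one will do.

\subsection{The Threshold Policy}

\noindent\rule{\columnwidth}{1pt}

\noindent\textbf{The $\ABT$ policy \cite{leconte} for cache fraction $\gamma_c$.}

\smallskip
\noindent\textbf{Threshold.} Put $\theta=\theta(\gamma_c)$ and
\[
\tN(\tau)=\min\{k\geq0: g_k(\tau)\geq\theta\}.
\]
\noindent\textbf{Test.} Form the set $A=\{m\in\Mcal: N_m\geq\tN(\tau_m)\}$.

\smallskip
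\noindent\textbf{Overflow.} Store $A$ if $|A|\leq C$. Otherwise store any $C$ members of $A$.

\noindent\rule{\columnwidth}{1pt}

Write $S^{\ABT}$ for the stored set and $h^{\ABT}(\lambda,T)$ for the average hit probability. The overflow rule may be any measurable rule, even one that knows the true popularities.

In \cite{leconte} the symbol $\gamma_c$ denotes both $C/n$ and its limit. We use it for the limit. To cover both readings, we call the policy \emph{retuned} when it uses $\theta(C/n)$ instead of $\theta$.

\begin{theorem}[Asymptotic Optimality of $\ABT$ \cite{leconte}]\label{th:main}
In the model of Section~\ref{sec:model}, let $\lambda\to\infty$ with $C/(\lambda T)\to\gamma_c\in(0,1)$. For every overflow rule the following hold.
\begin{enumerate}
\item[(i)] \emph{Same thresholds.} Almost surely, for every age $\tau$ outside a deterministic finite set, $N^*(\tau)=\tN(\tau)$ for all large $\lambda$.
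\item[(ii)] \emph{Same contents.} Almost surely, the symmetric difference of the caches satisfies $|S^*\sd S^{\ABT}|/(\lambda T)\to0$.
\item[(iii)] \emph{Same hit probability.} Both $h^*(\lambda,T)$ and $h^{\ABT}(\lambda,T)$ converge to
\begin{multline*}
h^*(\infty,T)=\frac1{\omu T}\int_0^T\!\!\int_0^1\mu_m\\
\times\PP\big(N_m\geq\tN(\tau)\mid\mu_m,\tau_m=\tau\big)\,dZ_m\,d\tau .
\end{multline*}
The random ratios $H(S^*)/(\omu\lambda T)$ and $H(S^{\ABT})/(\omu\lambda T)$ converge almost surely to the same limit.
\end{enumerate}
Parts (ii) and (iii) also hold for the retuned policy, and its threshold function converges to $\tN$ as in (i).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The inequality that proves (iii) also applies to a finite system.

\begin{corollary}[Finite Catalogs]\label{cor:rate}
Let $h$ be $h^*(\lambda,T)$, or $h^{\ABT}(\lambda,T)$ for the policy with cutoff $\theta(\gamma_c)$. For all $\lambda>0$ and $C\geq1$,
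\[
|h-h^*(\infty,T)|\leq
\left(\sqrt{\frac{\gamma_c}{\lambda T}}+\Big|\frac{C}{\lambda T}-\gamma_c\Big|\right)^{1-\alpha}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\subsection{In What Sense the Policies Agree}\label{sec:sense}

Parts (i) and (ii) make precise the statement in \cite{leconte} that $\pi^*$ converges to $\ABT$. The remarks below explain this formulation and are not used in the proofs.

\subsubsection{Some Ages Must Be Excluded}
The finite set in (i) consists of $0$, $T$ and the ages at which $g_k(\tau)=\theta$ for some $k$, where $\tN$ jumps. Convergence at a jump is false in general. Indeed, there $\tN(\tau)=k$, whereas $N^*(\tau)>k$ almost surely on the event $|A|\geq C$. For $C=\lfloor\gamma_c n\rfloor$ the probability of this event tends to $1/2$. Almost surely no content has an excluded age. So (i) implies that $\pi^*$ eventually stores any given content if and only if it passes the test.

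\subsubsection{The Cutoff Need Not Converge}
By Lemma~\ref{lem:score}, a content with no requests has score below $g_0(0+)=\omu$, and every other content has score at least $g_1(T)$. As $T\downarrow0$,
\[
g_1(T)\to\EE[\mu_1^2]/\omu\in(\omu,\infty].
\]
Fix $T$ so small that $g_1(T)>\omu$, and take $\gamma_c=\PP(N_1\geq1)$ and $C=\lfloor\gamma_c n\rfloor$. Then $\theta^*\geq g_1(T)$ if at least $C$ contents have been requested, and $\theta^*<\omu$ otherwise. Each case has probability tending to $1/2$. Hence $\theta^*$ has no deterministic limit, and the quantile step of \cite[Appendix~A]{leconte} fails for these parameters. Theorem~\ref{th:main} still applies.

\subsubsection{Other Couplings}
The average hit probabilities do not depend on how the systems are coupled. Parts (i) and (ii) use the strong law only for countably many Poisson counts, each with fourth central moment $O(n^2)$. By Markov's inequality and the Borel--Cantelli lemma, they therefore hold along $\lambda=1,2,\dots$ under every coupling.

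\section{Conclusions}

The optimal policy and $\ABT$ are two ways of fitting the same set of independently selected contents into the cache. The mismatch between the size of that set and the size of the cache controls their contents, their hit probabilities and their thresholds. The proof of the limit uses only that the popularity law is positive, unbounded and of finite mean. The power law determines the exponent in the error bound.

\appendices

\section{Proof of Lemma \ref{lem:score}}\label{app:score}

\begin{proof}
For $\tau>0$ each $I_k$ is finite and $I_k'=-I_{k+1}$. The posterior variance of the popularity, given $k$ requests at age $\tau$, is positive and equals
\[
I_{k+2}/I_k-g_k^2=g_k\,(g_{k+1}-g_k)=-g_k'.
\]
This gives continuity and both monotonicity claims. If $g_k(\tau)\leq c$ for all $k$, then $I_k(\tau)\leq c^k$. For large $k$ this contradicts $I_k(\tau)\geq(2c)^k\,\EE[e^{-\mu_1\tau};\,\mu_1\geq2c]$, so $g_k(\tau)\to\infty$. Finally, $\hmu_1=x$ confines $\tau_1$ to a countable set, with at most one age for each $k$, and so has probability zero.
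\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{proof}
We first bound the number of contents on which either policy departs from the test. This gives (ii), and the same bound then gives (iii) and (i). Let $S$ stand for either $S^*$ or $S^{\ABT}$.

\smallskip
\noindent\textbf{Contents.}
By Lemma~\ref{lem:score}, $A=\{m\in\Mcal:\hmu_m\geq\theta\}$, so every member of $A$ outscores every other content. Put $K=|A|$. If $K\geq C$, then $S$ consists of $C$ members of $A$. If $K<C$, then $S$ contains $A$ and has at most $C$ members. In both cases
\begin{equation}\label{eq:count}
|S\sd A|\leq\Delta:=|K-C|.
\end{equation}
By \eqref{eq:lln}, $K/n\to\gamma_c$ almost surely. Also, $K$ is Poisson with mean and variance $\gamma_c n$, so
\begin{equation}\label{eq:mean}
\EE\Delta\leq\sqrt{\gamma_c n}+|C-\gamma_c n|.
\end{equation}
Hence $\Delta/n\to0$ almost surely and in mean. Since $|S^*\sd S^{\ABT}|\leq2\Delta$, this proves (ii).

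\smallskip
\noindent\textbf{Hit probability.}
For $b>0$, summing $\mu_m\leq b+(\mu_m-b)^+$ over $S\sd A$ gives
\begin{equation}\label{eq:hit}
\frac{|H(S)-H(A)|}{n}\leq\frac{b\Delta}{n}+\frac1n\sum_{m\in\Mcal}(\mu_m-b)^+ .
\end{equation}
By \eqref{eq:lln}, the right side tends to $\EE(\mu_1-b)^+$ almost surely, and so does its expectation. This limit vanishes as $b\to\infty$ through the integers, because $\EE\mu_1<\infty$. So the left side tends to zero almost surely and in mean. By \eqref{eq:lln} again, the mean and the almost sure limit of $H(A)/n$ both equal
\[
\EE\big[\mu_1;\,N_1\geq\tN(\tau_1)\big].
\]
Conditioning on $(\tau_1,Z_1)$ shows that this is $\omu\,h^*(\infty,T)$, which proves (iii).

\smallskip
\noindent\textbf{Thresholds.}
Every content with a score strictly between $\theta$ and $\theta^*$ belongs to $S^*\sd A$, so there are at most $\Delta=o(n)$ of them. Consider the open intervals $J$ with rational endpoints and $\PP(\hmu_1\in J)>0$. By \eqref{eq:lln}, the number of scores in each grows linearly in $n$. Hence, on one event of probability one, each such $J$ eventually fails to lie between $\theta$ and $\theta^*$.

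Take $\tau\in(0,T)$ with $g_k(\tau)\neq\theta$ for all $k$. This excludes finitely many ages: by Lemma~\ref{lem:score}, at most one for each $k$, and none once $g_k(T)>\theta$. For each $k$, the image $g_k((0,T))$ is an open interval around $g_k(\tau)$. The score falls in any open subinterval with positive probability, because $k$ requests have positive probability at every age. So some $J$ as above lies between $\theta$ and $g_k(\tau)$. It follows that $\theta^*$ is eventually strictly on the same side of $g_k(\tau)$ as $\theta$. Applying this to $k=0,\dots,\tN(\tau)$ proves (i).\footnote{The degenerate fractions $\gamma_c=1$ and $\gamma_c=0$ are covered by the same three steps, with $\theta=0$ and $\theta=\infty$ respectively. In the second case (i) reads $N^*(\tau)\to\infty$.}

\smallskip
\noindent\textbf{The retuned policy.}
Let $K(u)$ count the scores that are at least $\theta(u)$. It is nondecreasing in $u$, and almost surely $K(u)/n\to u$ for all rational $u\in(0,1)$. So the size $K'=K(C/n)$ of the retuned test set $A'$ satisfies $K'/n\to\gamma_c$ almost surely. Also $\EE|K'-C|\leq\sqrt C$, as $K'$ is Poisson with mean $C$. Thus
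\[
\Delta':=|K'-C|+|K'-K|
\]
is $o(n)$ almost surely and in mean. The sets $A$ and $A'$ are nested, so both $A'$ and the retuned cache differ from $A$ in at most $\Delta'$ contents. The arguments above now apply with $\Delta'$ for $\Delta$ and, for the thresholds, with $A'$ and $\theta(C/n)$ for $S^*$ and $\theta^*$.
\end{proof}

\section{Proof of Corollary \ref{cor:rate}}\label{app:rate}

\begin{proof}
Put $\delta=\sqrt{\gamma_c/n}+|C/n-\gamma_c|$, so that $\EE\Delta\leq\delta n$ by \eqref{eq:mean}. Hit probabilities lie in $[0,1]$, so we may assume $\delta<1$. Choose $b=\omu(1-\alpha)\delta^{-\alpha}$. Then $\mu_1>b$ exactly when $Z_1<\delta$. Taking expectations in \eqref{eq:hit} gives
\begin{align*}
\omu\,|h-h^*(\infty,T)|&\leq b\delta+\EE(\mu_1-b)^+\\
&=\EE[\mu_1;\,Z_1<\delta]=\omu\,\delta^{1-\alpha}.\qedhere
\end{align*}
\end{proof}

\end{document}
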